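\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\newcommand{\weakto}{\rightsquigarrow}
\newcommand{\itg}{\lfloor t/\gamma\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\proj}{proj}
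\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Dynamics of Generalized Regularized Dual Averaging:\\ Arbitrary Convex Penalties and Unbounded Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized regularized dual averaging (gRDA) learns structured parameters from streaming data with a constant step size $\gamma$. Chao and Cheng (2019) proved a functional central limit theorem for it on bounded time intervals. Their theorem needs a uniform second-order condition, which excludes RDA itself and, for the $\ell_1$ penalty, sign changes of the mean trajectory. We remove that condition. For every convex penalty and almost every initializer, the central limit theorem holds and its limit is Gaussian. For a prescribed initializer we give a criterion that is sufficient and, under nondegenerate noise, necessary. Semialgebraic regularizers always satisfy it. For polyhedral penalties we then follow the algorithm over unbounded horizons. If the mean trajectory approaches its limit in a nondegenerate direction, the approximation lasts until an explicit time of order $\log(1/\gamma)$. It then gives way, within a window of bounded length, to the law of an oracle that knows the true structure. In sparse linear regression, sign recovery and a centered normal limit hold uniformly over all later iterations, for every positive definite design. Neither orthogonality nor an irrepresentable condition is needed.
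\end{abstract}

\section{Introduction}\label{sec:intro}

When data arrive as a stream, or are too large to revisit, estimators are computed by recursions that use each observation once. Inference with such an estimator requires the distribution of the recursion.

The usual target is a root $w^*\in\R^d$ of $G(w)=\E[\nabla f(w;Z)]$, where $f$ is a loss function. Stochastic gradient descent (SGD) approximates $w^*$ but ignores structure such as sparsity. Regularized dual averaging (RDA; \citealp{N09,X10}) brings in a convex penalty $\Pc$. \citet{CC19} let the weight of this penalty be a general tuning function $g(n,\gamma)\ge0$:
\begin{equation}\tag{\texttt{gRDA}}\label{eq:grda}
w_n=\argmin_{w\in\R^d}\Big\{w^\top\Big(-v_0+\gamma\sum_{i<n}\nabla f(w_i;Z_{i+1})\Big)+g(n,\gamma)\Pc(w)+F(w)\Big\}.
\end{equation}
Here $\gamma$ is a constant step size, $v_0$ is the initializer and $F$ is strongly convex. RDA corresponds to $g(n,\gamma)=c_0n\gamma$. For the $\ell_1$ penalty, Chao and Cheng recommend
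\begin{equation}\label{eq:tune}
g(n,\gamma)=c\sqrt\gamma\,(n\gamma-t_0)_+^\mu .
\end{equation}

As $\gamma\to0$, the path $w_\gamma(t)=w_{\itg}$ follows a deterministic mean trajectory $w(t)$. The main result of \citet[Theorem 3.5]{CC19} is a functional central limit theorem for $W_\gamma(t)=(w_\gamma(t)-w(t))/\sqrt\gamma$. It has two restrictions. First, a rescaled Bregman divergence of the regularizer must converge, locally uniformly in time, to a finite continuous limit. This fails for RDA. For the $\ell_1$ penalty with \eqref{eq:tune}, it forces the signs of $w(t)$ to stay constant while the penalty is active (their Lemma 3.12). Second, time stays bounded as $\gamma\to0$, so long-run conclusions come from letting $\gamma\to0$ first and $t\to\infty$ afterwards. In this order they obtain support recovery for least squares with a diagonal design, $v_0=0$ and $\mu>1/2$ (their Theorem 4.2). On the basis of simulations, they suggest that the design need not be diagonal.

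Our first contribution is to remove the second-order condition. For every convex $\Pc$, every strongly convex $F$ and every locally Lipschitz $G$, the central limit theorem holds for Lebesgue-almost every initializer, and the limit is Gaussian (Theorem \ref{th:ae}). This covers the common practice of drawing $v_0$ from a density. The exceptional set can be nonempty. For smooth $G$ and nondegenerate noise we characterize the initializers for which a limit exists (Theorem \ref{th:iff}). Every initializer qualifies when $F$ and $\Pc$ are semialgebraic, so RDA and sign changes are both included.

Our second contribution is to remove the bound on time, for polyhedral penalties and tuning functions such as \eqref{eq:tune} with $0<\mu<1$. Let $\tau_\gamma$ be the time at which $|w(t)-w^*|$ falls to $\sqrt\gamma$. It is of order $\log(1/\gamma)$. Under the conditions of Theorem \ref{th:cut}, there are three regimes as $t\to\infty$ and $\gamma\to0$:
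\begin{center}
\begin{tabular}{ll}
\hline
$t-\tau_\gamma\to-\infty$ & the central limit theorem remains valid, and the fluctuations are those of SGD;\\
$t-\tau_\gamma$ bounded & the limit is a diffusion projected onto a cone;\\
$t-\tau_\gamma\to+\infty$ & the iterates have the structure of $w^*$, and fluctuate like SGD restricted to it.\\
\hline
\end{tabular}
\end{center}
In particular, the limits $\gamma\to0$ and $t\to\infty$ do not commute. The last regime is reached from every initializer whose mean trajectory converges to $w^*$ (Theorem \ref{th:oracle}). This answers the question about nondiagonal designs. Support recovery can fail in the iterated limit, but it holds for every positive definite design once time exceeds a multiple of $\log(1/\gamma)$. The restriction $\mu>1/2$ is not needed either.

Section \ref{sec:smd} fixes the setting. Section \ref{sec:fin} treats bounded horizons and Section \ref{sec:long} unbounded ones. Section \ref{sec:app} applies the results to sparse regression and sparse principal component analysis. The proofs are collected in the supplementary sections at the end.

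\medskip\noindent{\bf Related works.}
Diffusion limits for smooth recursions with constant step size are classical \citep{BMP90,BKS93}. For \eqref{eq:grda}, the closest work is \citet{CC19}. Its sequel \citep{CWXC20} applies the same approximation to network pruning, again on a fixed horizon. Recent work describes the steady state of constant step size recursions, with error bounds in the smooth case \citep{W26} and with limit theorems in the nonsmooth case \citep{ZHCX24,ZX26}. These results concern time-homogeneous recursions with a stationary law. They do not apply here, because the threshold grows without bound and the dual iterate has no restoring force below the threshold. \citet{FGLS18} use diffusion approximations for sparse online regression with a different algorithm.

With decreasing step sizes, dual averaging identifies the active manifold of a penalized or constrained minimizer \citep{LW12,DR21}; see \citet{DDJ24} for asymptotic normality near such a manifold. These results rely on strict complementarity. In Section \ref{sec:long} the gradient vanishes at $w^*$ and the penalty added per step tends to zero, so there is no such margin. Sign consistency results for the Lasso and for linearized Bregman dynamics assume an irrepresentable condition \citep{ZY06,O16}.

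Several of our tools come from elsewhere. Diffusion limits with only one-sided derivatives of the drift appear in \citet{MMR98}. The link between proximal maps and second epi-derivatives is due to \citet{R90}. Linearizing a nonsmooth flow along almost every trajectory is an idea from the theory of rough vector fields \citep{LL04}. Our Lyapunov function is the standard one for dual averaging \citep{N09}. Comparing dual trajectories in the norm of the inverse Hessian follows \citet{FB17}. The time $\tau_\gamma$ is the cutoff time that \citet{BJ20} found for smooth diffusions with small noise.

\medskip\noindent{\bf Notations.}
The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We write $\proj_K$ for the projection onto a closed convex set $K$, and $\Pc'(w;u)$ for a one-sided directional derivative. Soft thresholding is $\soft_\lambda(x)=\sgn(x)(|x|-\lambda)_+$. The Skorohod space of $\R^d$-valued paths on an interval $I$ is $D(I)$, and $\weakto$ is weak convergence. Limits are taken as $\gamma\downarrow0$ through all real values, with $d$ fixed.

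\section{Stochastic mirror descent representation}\label{sec:smd}

The following conditions are in force throughout. The map $\nabla f$ is jointly measurable and need not be a gradient. Let $\Sigma(w)$ be the covariance matrix of $\nabla f(w;Z)$.
\begin{itemize}
\item[\bf(R)] $\Pc:\R^d\to\R$ is convex. $F:\R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and $\beta$-strongly convex, with $\beta>0$.
\item[\bf(S)] $Z_1,Z_2,\dots$ are independent copies of $Z$.
\item[\bf(L)] $G$ is locally Lipschitz, $\Sigma$ is continuous, and $\E\sup_{|w|\le R}|\nabla f(w;Z)|^2<\infty$ for all $R$.
\end{itemize}
Since $F$ may be infinite, convex constraints are allowed. For $\lambda\ge0$, define the mirror map
\[
p_\lambda(v)=\argmin_w\{F(w)+\lambda\Pc(w)-\ip vw\}=\nabla(F+\lambda\Pc)^*(v).
\]
Then \eqref{eq:grda} becomes
\begin{equation}\label{eq:smd}
v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}),\qquad w_n=p_{g(n,\gamma)}(v_n).
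\end{equation}
Let $g^\dagger\ge0$ be a continuous function, to be thought of as the limit of $g(\itg,\gamma)$. The mean trajectory is the locally unique solution of
\begin{equation}\label{eq:ode}
v(t)=v_0-\int_0^tG(w(s))\,ds,\qquad w(t)=p_{g^\dagger(t)}(v(t)).
\end{equation}
We call $v_0$ \emph{admissible} if this solution exists for all $t\ge0$. With $v_\gamma(t)=v_{\itg}$, put
\begin{equation}\label{eq:VS}
V_\gamma(t)=\frac{v_\gamma(t)-v(t)}{\sqrt\gamma},\qquad
S_\gamma(t,x)=\frac{p_{g(\itg,\gamma)}(v(t)+\sqrt\gamma x)-w(t)}{\sqrt\gamma}.
\end{equation}
Thus $W_\gamma(t)=S_\gamma(t,V_\gamma(t))$, which is the representation in Lemma 3.3 of \citet{CC19}.

\section{Asymptotic analysis of gRDA on bounded horizons}\label{sec:fin}

Put $h_\gamma(t)=\{g(\itg,\gamma)-g^\dagger(t)\}/\sqrt\gamma$. We use one of the following two conditions.
\begin{itemize}
\item[\bf(T)] $h_\gamma(t)$ has a limit $g^\ddagger(t)$ for every $t$, and $\limsup_\gamma\sup_{t\le T}|h_\gamma(t)|<\infty$ for every $T$.
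\item[\bf(B)] $\limsup_\gamma\sup_{t\le T}|S_\gamma(t,0)|<\infty$ for every $T$.
\end{itemize}
Condition (T) concerns the tuning function alone, and it implies (B) by Lemma \ref{lem:lip}. RDA satisfies it with $g^\dagger(t)=c_0t$ and $g^\ddagger=0$. The choice \eqref{eq:tune} satisfies it with $g^\dagger=0$ and $g^\ddagger(t)=c(t-t_0)_+^\mu$.

\begin{defin}[Regular times]
A time $t$ is \emph{regular} if $S(t,x)=\lim_\gamma S_\gamma(t,x)$ exists for all $x$. We write $(V_\gamma,W_\gamma)\Rightarrow(V,W)$ if, for all $T$ and all regular times $t_1,\dots,t_k$,
\[
\big(V_\gamma,W_\gamma,(W_\gamma(t_i))_{i\le k}\big)\weakto\big(V,W,(W(t_i))_{i\le k}\big)\quad\text{in }D([0,T])\times L^2([0,T];\R^d)\times\R^{dk}.
\]
\end{defin}

Below, $M$ is a continuous centered Gaussian process with independent increments and $\E[M(t)M(t)^\top]=\int_0^t\Sigma(w(s))\,ds$.

\subsection{Distributional dynamics for almost every initializer}

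\begin{theo}[Distributional dynamics for an arbitrary convex penalty]\label{th:ae}
Assume (R), (S), (L) and (T), and fix a countable set of times $\mathcal D$. The following hold for Lebesgue-almost every admissible $v_0$.
\begin{itemize}
\item[(a)] For almost every $t$, and for every $t\in\mathcal D$, the Jacobians
\[
A(t)=\nabla p_{g^\dagger(t)}(v(t)),\qquad J(t)=\nabla(G\circ p_{g^\dagger(t)})(v(t))
\]
exist, $t$ is regular, and $S(t,x)=A(t)\{x-g^\ddagger(t)a(t)\}$ for any $a(t)\in\partial\Pc(w(t))$.
\item[(b)] $(V_\gamma,W_\gamma)\Rightarrow(V,W)$, where $W(t)=S(t,V(t))$ and $V$ is the Gaussian process solving
\begin{equation}\label{eq:gauss}
V(t)=-\int_0^tJ(s)\{V(s)-g^\ddagger(s)a(s)\}\,ds+M(t).
\end{equation}
\end{itemize}
\end{theo}

The proof is in Section \ref{sec:pf3}. Since \eqref{eq:gauss} is linear, the mean and covariance of the limit solve linear ordinary differential equations. Pointwise confidence bands therefore need no simulation of the limiting process.

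\subsection{Distributional dynamics for a prescribed initializer}

\begin{theo}[An exact criterion]\label{th:iff}
Assume (R), (S), (L) and (B). Let $G$ be continuously differentiable and let $v_0$ be admissible.
\begin{itemize}
\item[(a)] If almost every time is regular, then $(V_\gamma,W_\gamma)\Rightarrow(V,W)$, where
\begin{equation}\label{eq:sde}
V(t)=-\int_0^t\nabla G(w(s))\,S(s,V(s))\,ds+M(t),\qquad W(t)=S(t,V(t)).
\end{equation}
Moreover, $W_\gamma\weakto W$ in $D(I)$ for any compact interval $I$ on which each $S_\gamma(\cdot,x)$ converges uniformly to a continuous function.
\item[(b)] Conversely, let $\Sigma(w(s))$ be positive definite for all $s$, and let $t>0$. If $V_\gamma(t)$ and $W_\gamma(t)$ each converge in law, then $t$ is regular.
\item[(c)] Under (T), $t$ is regular if and only if $p_{g^\dagger(t)}$ has one-sided derivatives at $v(t)$ in all directions.
\end{itemize}
\end{theo}

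\begin{cor}[Every initializer]\label{cor:sa}
Assume (R), (S), (L) and (T), and let $G$ be continuously differentiable. Suppose $F$ and $\Pc$ are semialgebraic, or more generally definable in one o-minimal structure. Then, for every admissible $v_0$, all times are regular and $(V_\gamma,W_\gamma)\Rightarrow(V,W)$ with the limit \eqref{eq:sde}.
\end{cor}

Both results are proved in Section \ref{sec:pf3}. The corollary covers the Lasso, elastic net, group Lasso and nuclear norm penalties, as well as the entropy on the simplex.

\begin{rem}[Comparison with the earlier theorem]
\citet{CC19} write $S_\gamma(t,\cdot)=\nabla\tilde\Psi_\gamma^*(t,\cdot)$, where $\tilde\Psi_\gamma(t,\cdot)$ is a $\beta$-strongly convex rescaled Bregman divergence. Their hypothesis implies that $\tilde\Psi_\gamma(t_\gamma,\cdot)$ converges pointwise to a finite function $\tilde\Psi(t,\cdot)$ whenever $t_\gamma\to t$. By the facts recalled in Section \ref{sec:cvx}, $S_\gamma(t_\gamma,x)\to\nabla\tilde\Psi^*(t,x)$. Hence $S_\gamma(\cdot,x)$ converges locally uniformly to a continuous limit, and Theorem \ref{th:iff}(a) contains their Theorem 3.5, including its topology.
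\end{rem}

\begin{example}[The exceptional set can be nonempty]
Let $d=1$, $\Pc=0$ and $g=0$. Let $F$ be the conjugate of a primitive of $p(v)=v(2+\sin\log|v|)$, with $p(0)=0$. Since $2-\sqrt2\le p'\le2+\sqrt2$ away from $0$, the function $F$ is strongly convex with a Lipschitz gradient. Take $f(w;Z)=(w-Z)^2/2$, $Z\sim N(0,1)$ and $v_0=0$. Then $v(t)=0$ for all $t$, and no time is regular. By Theorem \ref{th:iff}(b), there is no $t>0$ at which both $V_\gamma(t)$ and $W_\gamma(t)$ converge in law.
\end{example}

\subsection{Distributional analysis under $\ell_1$ penalization}

Let $F=|\cdot|^2/2$ and $\Pc=\|\cdot\|_1$, and let $G$ be continuously differentiable. For RDA, Corollary \ref{cor:sa} gives \eqref{eq:sde} with, for $t>0$,
\[
S_j(t,x)=\begin{cases}x_j,&|v_j(t)|>c_0t,\\ \pm(\pm x_j)_+,&v_j(t)=\pm c_0t,\\ 0,&|v_j(t)|<c_0t.\end{cases}
\]
For the tuning function \eqref{eq:tune}, it gives $S_j(t,x)=x_j-g^\ddagger(t)\sgn w_j(t)$ if $w_j(t)\ne0$, and $S_j(t,x)=\soft_{g^\ddagger(t)}(x_j)$ otherwise. This is the formula of \citet[Theorem 3.13]{CC19}. It now holds on all of $[0,\infty)$, whatever the zero set of $w_j$.

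\begin{rem}[Sign changes]
Under \eqref{eq:tune}, let $w_j(t^\circ)=0$ and $\dot w_j(t^\circ)\neq0$ for some $t^\circ>t_0$. We have $w_{\gamma,j}(t)/\sqrt\gamma=\soft_{h_\gamma(t)}\{w_j(t)/\sqrt\gamma+V_{\gamma,j}(t)\}$. Therefore, as a process in $s$,
\[
w_{\gamma,j}(t^\circ+\sqrt\gamma s)/\sqrt\gamma\ \weakto\ \soft_{g^\ddagger(t^\circ)}\{\dot w_j(t^\circ)s+V_j(t^\circ)\}.
\]
The limit rests at zero on an interval of length $2g^\ddagger(t^\circ)/|\dot w_j(t^\circ)|$. This quantifies the lingering seen in the simulations of \citet{CC19}. The jumps of $W_\gamma$ vanish as $\gamma\to0$, whereas $W_j$ jumps by $2g^\ddagger(t^\circ)$ across $t^\circ$. Thus $W_\gamma$ cannot converge in $D([0,T])$ for $T>t^\circ$, and a weaker mode of convergence is unavoidable.
\end{rem}

\section{Asymptotic analysis of gRDA on unbounded horizons}\label{sec:long}

We now let time grow as $\gamma\to0$, under the following conditions.
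\begin{itemize}
\item[\bf(P)] $F=|\cdot|^2/2$, and $\Pc$ is a maximum of finitely many affine functions. The tuning function is $g(n,\gamma)=\sqrt\gamma\,h(n\gamma)$. Here $h\geq0$ is continuous, nondecreasing and eventually continuously differentiable, with $h(t)\to\infty$ and $h'(t)\to0$ as $t\to\infty$.
\item[\bf(H)] $G$ is continuously differentiable. The solution of $\dot w=-G(w)$, $w(0)=v_0$, converges to a root $w^*$ of $G$. The matrix $H=\nabla G(w^*)$ is symmetric, with smallest eigenvalue $\kappa_1>0$.
\end{itemize}
Condition (P) includes \eqref{eq:tune} for all $c>0$, $t_0\ge0$ and $0<\mu<1$, and it includes the Lasso, fused Lasso and sorted $\ell_1$ penalties. Corollary \ref{cor:sa} applies with $g^\dagger=0$ and $g^\ddagger=h$. Put
\[
\Cc=\partial\Pc(w^*),\qquad\Nc=\operatorname{span}(\Cc-\Cc),\qquad\Sigma^*=\Sigma(w^*),\qquad\Delta_\gamma(t)=\frac{w_\gamma(t)-w^*}{\sqrt\gamma}.
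\]
Let $\Pi$ be the orthogonal projection onto $\Nc^\perp$. For the $\ell_1$ penalty, $\Pi$ keeps the coordinates in the support of $w^*$, and $\partial\Pc(w)=\Cc$ means $\sgn w=\sgn w^*$. Let $B$ be a two-sided Brownian motion with covariance $\Sigma^*$, and define
\[
O_I(s)=\int_{-\infty}^se^{-H(s-u)}dB(u),\qquad O_\Pi(s)=\int_{-\infty}^se^{-\Pi H\Pi(s-u)}\,\Pi\,dB(u).
\]
These are the stationary diffusion limits of SGD, and of SGD restricted by an oracle to $w^*+\Nc^\perp$.

\subsection{Oracle dynamics}

We need noise in the penalized directions. For horizons of order $1/\gamma$ or longer, we also need a global condition that brings the iterates back to $w^*$.
\begin{itemize}
\item[\bf(N)] $\Nc\subset\range\Sigma^*$.
\item[\bf(G)] There are $\alpha>0$, $q\in(1,2]$ and $C<\infty$ such that, for all $w$,
\[
\ip{G(w)}{w-w^*}\ge\alpha|w-w^*|^2,\qquad\E|\nabla f(w;Z)|^{2q}\le C(1+|w-w^*|^{2q}).
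\]
\end{itemize}

\begin{theo}[Oracle dynamics]\label{th:oracle}
Assume (S), (L), (P), (H) and (N). Let $t_\gamma$ be deterministic times with
\[
\liminf_{\gamma\to0}\frac{t_\gamma}{\log(1/\gamma)}>\frac1{2\kappa_1}.
\]
Suppose that $\gamma t_\gamma\to0$ or that (G) holds. Then, for every $L>0$,
\begin{gather}
\Delta_\gamma(t_\gamma+\cdot)\weakto O_\Pi\quad\text{in }D([-L,L]),\label{eq:or1}\\
\PP\big\{\partial\Pc(w_\gamma(t))=\partial\Pc(w^*)\text{ whenever }|t-t_\gamma|\le L\big\}\to1.\label{eq:or2}
\end{gather}
\end{theo}

The proof is in Section \ref{sec:pforacle}. Under (G) there is no upper bound on $t_\gamma$, so the convergence is uniform over all late times.

The identification \eqref{eq:or2} is driven by the noise. Near $w^*$, the iterate has the correct structure when the $\Nc$-component of the rescaled dual variable lies in a polytope of size $h(t)$. Inside that polytope, this component diffuses. The polytope grows without bound and its faces move ever more slowly, so at a given late time the dual variable is unlikely to be near a face.

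\subsection{The horizon of the central limit theorem}

To locate the transition, we assume that the mean trajectory does not approach $w^*$ along a kink of the penalty.
\begin{itemize}
\item[\bf(D)] $v_0\ne w^*$, the direction $(w(t)-w^*)/|w(t)-w^*|$ has a limit $u_\infty$, and $\Pc'(w^*;\cdot)$ is differentiable at $u_\infty$, with gradient $a_\infty$.
\end{itemize}
For least squares with the $\ell_1$ penalty, $w(t)-w^*=e^{-Ht}(v_0-w^*)$. Condition (D) then holds for almost every $v_0$, provided that $\kappa_1$ is simple and its eigenvector has no zero entry outside the support of $w^*$. Define
\[
\kappa_\infty=u_\infty^\top Hu_\infty,\qquad\Qc=\{u:\Pc'(w^*;u)=\ip{a_\infty}u\},\qquad\tau_\gamma=\sup\{t:|w(t)-w^*|\geq\sqrt\gamma\}.
\]
The set $\Qc$ is a closed convex cone with $u_\infty$ in its interior.

\begin{theo}[Three regimes]\label{th:cut}
Assume (S), (L), (P), (H) and (D). Then $\tau_\gamma\sim\log(1/\gamma)/(2\kappa_\infty)$, and the limit $W$ in \eqref{eq:sde} satisfies $W(t+\cdot)\weakto O_I$ as $t\to\infty$. Here and below, paths converge in $D([-L,L])$ for every $L$.
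\begin{itemize}
\item[(a)] If $t_\gamma\to\infty$ and $t_\gamma-\tau_\gamma\to-\infty$, then $W_\gamma(t_\gamma+\cdot)\weakto O_I$. With probability tending to one, $\Pc$ is differentiable at $w_\gamma(t_\gamma)$.
\item[(b)] $\Delta_\gamma(\tau_\gamma+\cdot)\weakto\proj_\Qc(U^*)$. Here $U^*$ is the pathwise unique solution on $\R$ of
\begin{equation}\label{eq:profile}
dU^*=-H\proj_\Qc(U^*)\,ds+dB
\end{equation}
that equals $e^{-\kappa_\infty s}u_\infty+O_I(s)$ for all sufficiently negative $s$.
\item[(c)] Let $t_\gamma-\tau_\gamma\to\infty$. Assume (N), and suppose that $\gamma t_\gamma\to0$ or that (G) holds. Then \eqref{eq:or1} and \eqref{eq:or2} hold, and $W_\gamma(t_\gamma+\cdot)\weakto O_\Pi$.
\end{itemize}
\end{theo}

The proof is in Section \ref{sec:pfcut}. Suppose that $\Nc\ne\{0\}$ and (N) holds. Then $O_I(0)$ has positive variance in every direction of $\Nc$, while $O_\Pi(0)$ has none. So $W$ approximates $W_\gamma$ in regime (a) and fails to do so in regime (c). This determines the horizon of the central limit theorem up to a bounded additive term.

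\section{Online sparse linear regression and principal component analysis}\label{sec:app}

In this section $F=|\cdot|^2/2$ and $\Pc=\|\cdot\|_1$. The tuning function is \eqref{eq:tune}, with any $c>0$, $t_0\ge0$ and $0<\mu<1$.

\begin{cor}[Sparse regression with a general design]\label{cor:lr}
Let $Y=X^\top w^*+\zeta$, where $\zeta$ is centered, independent of $X$ and has variance $\sigma^2>0$. Let $f(w;X,Y)=(Y-X^\top w)^2/2$. Assume that $H=\E[XX^\top]$ is positive definite and that $\E|X|^{4q}+\E|\zeta|^{2q}<\infty$ for some $q>1$. Fix any $v_0$ and any $\delta>0$. As $\gamma\to0$, uniformly over $n\ge(1+\delta)\log(1/\gamma)/(2\kappa_1\gamma)$,
\[
\PP(\sgn w_n=\sgn w^*)\to1,\qquad\frac{w_n-w^*}{\sqrt\gamma}\weakto N\Big(0,\frac{\sigma^2}2\Pi\Big).
\]
The second convergence is uniform in the Prokhorov metric.
\end{cor}

\begin{example}[The order of limits matters]
Let $d=2$, $w^*=(1,0)$ and $v_0=0$. Let $H$ have unit diagonal and off-diagonal entry $\varrho\in(0,1)$. The inactive coordinate of the mean trajectory is $e^{-t}\sinh(\varrho t)$, which is positive for $t>0$. So at every fixed $t>0$ the probability of sign recovery tends to zero with $\gamma$. Condition (D) holds with $\kappa_\infty=1-\varrho$. If we let $\gamma\to0$ and then $t\to\infty$, the inactive coordinate of $W_\gamma(t)$ converges to $N(0,\sigma^2/2)$. By Theorem \ref{th:cut}, the probability of sign recovery passes from $0$ to $1$ in a bounded window around $\tau_\gamma\sim\log(1/\gamma)/\{2(1-\varrho)\}$.
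\end{example}

The next result concerns a nonconvex problem, for which \citet{CC19} observed support recovery in simulations.

\begin{cor}[The leading sparse principal component]\label{cor:pca}
Let $X$ have a density on $\R^d$, $d\geq2$, and let $\E|X|^4<\infty$. Suppose $\E[XX^\top]$ has leading eigenvalues $\lambda_1>\lambda_2$ and leading unit eigenvector $w^*$. Run \eqref{eq:smd} with $\nabla f(w;X)=-(I-ww^\top)XX^\top w$, from a unit vector $v_0$ with $\ip{v_0}{w^*}>0$. Then \eqref{eq:or1} and \eqref{eq:or2} hold whenever $\gamma t_\gamma\to0$ and $\liminf t_\gamma/\log(1/\gamma)>1/\{2(\lambda_1-\lambda_2)\}$.
\end{cor}

Section \ref{sec:pfapp} contains the proofs of both corollaries.

\section{Discussion and future works}

On bounded horizons, convexity of the regularizer is enough for a Gaussian limit from almost every initializer. On long horizons, this limit can miss the sparsity that the algorithm eventually produces, and the oracle limit takes its place.

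Our results are for fixed dimension and give no rates of convergence. The statement \eqref{eq:or2} concerns each late window separately, and we do not claim that one path keeps the correct support forever. Section \ref{sec:long} is limited to polyhedral penalties. For penalties such as the group Lasso, the curvature of $\Pc$ enters the mirror map once $g(n,\gamma)$ is of order one, and that regime remains to be studied.

\bigskip
\begin{center}{\Large\bf Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We write $\eps=\sqrt\gamma$. The symbols $\E_n$ and $\PP_n$ denote conditioning on $Z_1,\dots,Z_n$. Constants $C$ do not depend on $\gamma$, which is always taken small enough. The arguments apply equally along a sequence $\gamma\to0$.

\section{Perturbation of the mirror map}\label{sec:cvx}

We use four facts about convex functions on $\R^d$.
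\begin{itemize}
\item[(i)] For finite convex functions with a finite limit, pointwise convergence and epi-convergence are equivalent. Epi-limits of convex functions are convex \citep[Theorem 7.17]{RW98}.
\item[(ii)] Proper lower semicontinuous convex functions epi-converge to such a function if and only if their conjugates epi-converge to its conjugate \citep[Theorem 11.34]{RW98}.
\item[(iii)] If $\varphi_\eps$ epi-converges to $\varphi$, and $r_\eps$ converges locally uniformly to a finite continuous $r$, then $\varphi_\eps+r_\eps$ epi-converges to $\varphi+r$ \citep[Theorem 7.46]{RW98}. With (i), this shows that epi-limits preserve $\beta$-strong convexity.
\item[(iv)] If differentiable convex functions converge pointwise to a differentiable function, then their gradients converge \citep[Theorem 25.7]{R70}.
\end{itemize}

\begin{lemma}\label{lem:lip}
Each $p_\lambda$ is $\beta^{-1}$-Lipschitz. If $\lambda'\ge\lambda\ge0$ and $a\in\partial\Pc(p_\lambda(v))$, then $|p_{\lambda'}(v)-p_\lambda(v)|\le(\lambda'-\lambda)|a|/\beta$. The map $(\lambda,v)\mapsto p_\lambda(v)$ is locally Lipschitz on $[0,\infty)\times\R^d$.
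\end{lemma}

\begin{proof}
The first claim follows from strong convexity. For the second, let $w=p_\lambda(v)$. Then $v+(\lambda'-\lambda)a\in\partial(F+\lambda'\Pc)(w)$, so $w=p_{\lambda'}(v+(\lambda'-\lambda)a)$, and the first claim applies. Finally, $\partial\Pc$ is bounded on bounded sets. The second claim with $\lambda=0$ therefore shows that $p$ is locally bounded, and with general $\lambda$ it gives the third claim.
\end{proof}

\begin{lemma}\label{lem:pert}
Fix $\lambda\ge0$ and $v\in\R^d$, and put $w=p_\lambda(v)$. Let $\theta_\eps\to\theta$ with $\lambda+\eps\theta_\eps\ge0$, and define
\[
S^0_\eps(x)=\frac{p_\lambda(v+\eps x)-w}\eps,\qquad S^1_\eps(x)=\frac{p_{\lambda+\eps\theta_\eps}(v+\eps x)-w}\eps .
\]
\begin{itemize}
\item[(a)] $S^0_\eps$ converges pointwise as $\eps\downarrow0$ if and only if $S^1_\eps$ does.
\item[(b)] Suppose $p_\lambda$, $G\circ p_\lambda$ and $\Pc\circ p_\lambda$ are differentiable at $v$, the first two with Jacobians $A$ and $J$. Then, for every $a\in\partial\Pc(w)$,
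\[
S^1_\eps(x)\to A(x-\theta a),\qquad\eps^{-1}\{G(w+\eps S^1_\eps(x))-G(w)\}\to J(x-\theta a).
\]
\end{itemize}
\end{lemma}

\begin{proof}
With $\Psi=F+\lambda\Pc$, put
\[
\varphi_\eps(u)=\eps^{-2}\{\Psi(w+\eps u)-\Psi(w)-\eps\ip vu\},\qquad r_\eps(u)=\theta_\eps\eps^{-1}\{\Pc(w+\eps u)-\Pc(w)\}.
\]
Both $\varphi_\eps$ and $\varphi_\eps+r_\eps$ are proper, lower semicontinuous and $\beta$-strongly convex. We have $S^0_\eps=\nabla\varphi_\eps^*$ and $S^1_\eps=\nabla(\varphi_\eps+r_\eps)^*$. Also $r_\eps\to r=\theta\Pc'(w;\cdot)$ locally uniformly.

(a) Suppose $S^0_\eps$ converges. Add a constant to $\varphi_\eps$ so that $\varphi_\eps^*(0)=0$. The gradients $S^0_\eps$ are equi-Lipschitz, so $\varphi_\eps^*$ converges pointwise to a finite convex function. By (i) and (ii), $\varphi_\eps$ epi-converges to a proper function $\varphi$. By (iii), $\varphi_\eps+r_\eps$ epi-converges to $\varphi+r$, and both limits are $\beta$-strongly convex. Their conjugates are therefore finite and differentiable. Now (ii), (i) and (iv) give
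\[
S^0_\eps\to\nabla\varphi^*,\qquad S^1_\eps\to\nabla(\varphi+r)^*.
\]
For the converse, start from $\varphi_\eps+r_\eps$ and use the perturbation $-r_\eps$.

(b) Here $\nabla\varphi^*(x)=Ax$, so $\varphi^*$ is a quadratic form and $\varphi$ is finite exactly on $\range A$. The derivative of $\Pc\circ p_\lambda$ at $v$ in direction $x$ is $\Pc'(w;Ax)$. This is a linear function of $x$ that dominates the linear function $\ip a{Ax}$, so the two are equal. Hence $\varphi+r=\varphi+\theta\ip a\cdot$, and $\nabla(\varphi+r)^*(x)=A(x-\theta a)$. In particular $S^1_\eps(x)=S^0_\eps(x-\theta a)+o(1)$. The second limit follows because $G$ is locally Lipschitz.
\end{proof}

\section{Proofs for Section \ref{sec:fin}}\label{sec:pf3}

Put $\xi_{n+1}=\nabla f(w_n;Z_{n+1})-G(w_n)$ and $M_\gamma(t)=-\eps\sum_{n<\itg}\xi_{n+1}$. Summing \eqref{eq:smd} gives
\begin{equation}\label{eq:sum}
v_\gamma(t)=v_0-\int_0^tG(w_\gamma(s))\,ds+\eps M_\gamma(t)+(t-\gamma\itg)\,G(w_\gamma(t)).
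\end{equation}

\begin{lemma}\label{lem:mart}
Let $s_\gamma\geq0$ be deterministic. Suppose $w_\gamma(s_\gamma+\cdot)\to y$ uniformly on $[0,T]$ in probability, where $y$ is continuous and deterministic. Then $M_\gamma(s_\gamma+\cdot)-M_\gamma(s_\gamma)$ converges in $D([0,T])$ to a continuous centered Gaussian process with independent increments and covariance $\int_0^t\Sigma(y(s))\,ds$. It is asymptotically independent of the past at time $s_\gamma$.
\end{lemma}

\begin{proof}
Stop the sum when $w_n$ first lies outside a ball that contains the range of $y$ in its interior. With probability tending to one this changes nothing. The sums of conditional covariances converge in probability, by continuity of $\Sigma$. The conditional Lindeberg condition follows from the square integrable envelope in (L). These are the two hypotheses of the martingale functional central limit theorem \citep[Theorem VIII.3.33]{JS03}. They remain true after conditioning on past events whose probabilities are bounded away from zero, which gives the last claim.
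\end{proof}

Define $b_\gamma(t,x)=\eps^{-1}\{G(w(t)+\eps S_\gamma(t,x))-G(w(t))\}$.

\begin{lemma}\label{lem:sub}
Assume (B), let $v_0$ be admissible and fix $T$. Every sequence $\gamma\to0$ has a subsequence along which the following hold.
\begin{itemize}
\item[(a)] For each $x$, $b_\gamma(\cdot,x)\to b(\cdot,x)$ weakly in $L^2([0,T];\R^d)$. The limit $b$ is measurable, $b(\cdot,0)$ is bounded, and $b(t,\cdot)$ is Lipschitz uniformly in $t$.
\item[(b)] $V_\gamma\weakto V$ in $D([0,T])$, where $V$ is the unique solution of $V(t)=M(t)-\int_0^tb(s,V(s))\,ds$.
\end{itemize}
If almost every time is regular, then $W_\gamma$ converges to $W=S(\cdot,V(\cdot))$ jointly with $V_\gamma$, in $L^2$ and at regular times. It also converges in $D(I)$ for each interval $I\subset[0,T]$ as in Theorem \ref{th:iff}(a).
\end{lemma}

\begin{proof}
\emph{Step 1: Tightness.} Let $R=1+\sup_{t\le T}|w(t)|$, and let $\nu$ be the first $n$ with $|w_n|>R$. By (B) and Lemma \ref{lem:lip}, $|W_\gamma|\le C(1+|V_\gamma|)$ on $[0,T]$. For $t\le T\wedge\gamma\nu$, \eqref{eq:sum} and \eqref{eq:ode} give
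\begin{equation}\label{eq:Veq}
V_\gamma(t)=M_\gamma(t)-\int_0^tb_\gamma(s,V_\gamma(s))\,ds+O(\eps).
\end{equation}
At $t=\gamma\nu$ the remainder is zero. For $s<\gamma\nu$ the integrand has norm at most $C|W_\gamma(s)|$, since $G$ is Lipschitz on the ball of radius $R$. The inequalities of Gronwall and Doob show that $V_\gamma$, and hence $W_\gamma$, is $O_P(1)$ uniformly on $[0,T\wedge\gamma\nu]$. If $\gamma\nu\le T$, then $|W_\gamma(\gamma\nu)|\ge1/\eps$. So $\PP(\gamma\nu\le T)\to0$, and $w_\gamma\to w$ uniformly in probability. Lemma \ref{lem:mart} gives $M_\gamma\weakto M$. The integral in \eqref{eq:Veq} has Lipschitz constant $O_P(1)$. Hence $(V_\gamma,M_\gamma)$ is tight, with continuous limits.

\emph{Step 2: The drift.} There is a constant $C$ with the following property. For $x,x'$ in any fixed bounded set, all $t\leq T$ and all small $\gamma$,
\[
|b_\gamma(t,0)|\le C,\qquad|b_\gamma(t,x)-b_\gamma(t,x')|\le C|x-x'|.
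\]
Choose a subsequence along which $b_\gamma(\cdot,x)$ converges weakly for all $x\in\mathbb Q^d$. The two bounds pass to the weak limits for almost every $t$. Extending by continuity in $x$ gives (a).

\emph{Step 3: The limit.} Pass to a further subsequence and a Skorohod representation in which $(V_\gamma,M_\gamma)\to(V,M)$ uniformly, almost surely. Approximate the path $V$ uniformly by step functions. Step 2 then shows that $\int_0^tb_\gamma(s,V_\gamma(s))\,ds\to\int_0^tb(s,V(s))\,ds$. This proves (b), since the limiting equation has a pathwise unique solution. Finally,
\[
|W_\gamma(t)-S_\gamma(t,V(t))|\le\beta^{-1}|V_\gamma(t)-V(t)|.
\]
So $W_\gamma(t)\to W(t)$ at every regular time, and in $L^2$ by bounded convergence. On $I$, the equi-Lipschitz maps $S_\gamma$ converge uniformly in $t$ and in bounded $x$. Hence $W_\gamma\to W$ uniformly on $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ae}]
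Let $\mathcal E$ be the set of $(t,v)$ such that at least one of $p_{g^\dagger(t)}$, $G\circ p_{g^\dagger(t)}$ and $\Pc\circ p_{g^\dagger(t)}$ is not differentiable at $v$. These maps are jointly continuous in $(t,v)$, so $\mathcal E$ is a Borel set. They are locally Lipschitz in $v$. By Rademacher's theorem, the section $\mathcal E_t$ is Lebesgue null for \emph{every} $t$.

For integers $T$ and $R$, let $\mathcal O$ be the closed set of initializers whose trajectory $v(\cdot)$ exists on $[0,T]$ and stays in the closed ball of radius $R$. Apply Gronwall's inequality forwards and backwards in time. It shows that, for each $t\le T$, the map $v_0\mapsto v(t)$ is Lipschitz on $\mathcal O$ and has a Lipschitz inverse. Hence $\{v_0\in\mathcal O:v(t)\in\mathcal E_t\}$ is a Lipschitz image of a null set, and is null.

Now use Fubini's theorem, and take the union over $T$, $R$ and $t\in\mathcal D$. For almost every admissible $v_0$, we obtain $v(t)\notin\mathcal E_t$ for almost every $t$ and for every $t\in\mathcal D$.

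At such times, Lemma \ref{lem:pert}(b) applies with $\lambda=g^\dagger(t)$ and $\theta_\eps=h_\gamma(t)$. It gives part (a), and also $b_\gamma(t,x)\to J(t)\{x-g^\ddagger(t)a(t)\}$. By bounded convergence, this is the only possible limit $b$ in Lemma \ref{lem:sub}. Part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
At a regular time, $b_\gamma(t,x)\to\nabla G(w(t))S(t,x)$. So (a) follows from Lemma \ref{lem:sub}. Part (c) is Lemma \ref{lem:pert}(a).

For (b), let $\pi_V$ and $\pi_W$ be the two limit laws. By Lemma \ref{lem:sub}, $\pi_V$ is the law at time $t$ of a diffusion with nondegenerate additive noise and a Lipschitz drift. Girsanov's theorem applies to drifts of linear growth \citep[Corollary 3.5.16]{KS91}. So $\pi_V$ is equivalent to the law of $M(t)$, and hence to Lebesgue measure.

The maps $S_\gamma(t,\cdot)$ are equi-Lipschitz and bounded at $0$, so they are precompact for locally uniform convergence. Each is the gradient of a convex function. Every subsequential limit is therefore a continuous gradient of a convex function, and it pushes $\pi_V$ forward to $\pi_W$. Two gradients of convex functions that push an absolutely continuous law to the same law agree almost everywhere with respect to the first law \citep{M95}. By continuity, all subsequential limits coincide. Thus $t$ is regular.
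\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sa}]
For fixed $\lambda$, the graph of $p_\lambda$ is given by a first-order formula in $F$ and $\Pc$, so it is definable. Each coordinate of $\eps\mapsto\{p_\lambda(v+\eps x)-p_\lambda(v)\}/\eps$ is thus definable and bounded. A definable function is monotone on some interval $(0,\eps_0)$ \citep[Chapter 3]{vdD98}, so the limit as $\eps\downarrow0$ exists. Apply parts (c) and (a) of Theorem \ref{th:iff}.
\end{proof}

\section{Proofs for Section \ref{sec:long}}

After a translation we may assume that $w^*=0$ and $\Pc(0)=0$. Let $\ell$ be a Lipschitz constant of $\Pc$. Since $\Pc$ is polyhedral, it equals the support function of $\Cc$ on a ball $\{|w|\le2r_0\}$ with $r_0>0$. Write $g_n=g(n,\gamma)$ and $D_K=\mathrm{id}-\proj_K$. The proximal map of the support function of $K$ is $D_K$, and optimality in a convex problem is a local property. Therefore
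\begin{equation}\label{eq:moreau}
w_n=D_{g_n\Cc}(v_n)\ \text{ if }|w_n|\le r_0,\qquad|D_{\lambda\Cc}(v)-D_{\lambda'\Cc}(v)|\le\ell|\lambda-\lambda'|,
\end{equation}
where the inequality comes from Lemma \ref{lem:lip}. Fix $T_0\geq1$ such that $0\le h'\le1$ on $[T_0-1,\infty)$. In Section \ref{sec:stab}, all indices are at least $\lfloor T_0/\gamma\rfloor$, so that $0\le g_{n+1}-g_n\le\gamma^{3/2}$.

\subsection{Stability}\label{sec:stab}

Let $\Psi_n=|\cdot|^2/2+g_n\Pc$ and $\Phi_n=\Psi_n^*(v_n)$. We have $v_n=w_n+g_na_n$ for some $a_n\in\partial\Pc(w_n)$. Hence
\begin{equation}\label{eq:Phi}
\Phi_n=\tfrac12|w_n|^2+g_n\{\ip{a_n}{w_n}-\Pc(w_n)\}\ge\tfrac12|w_n|^2,\quad\text{with equality if }|w_n|\le r_0.
\end{equation}
Write $f_n=\nabla f(w_n;Z_{n+1})$. Evaluating the supremum that defines $\Psi_n^*(v_{n+1})$ at $w_{n+1}$ gives $\Phi_{n+1}\le\Psi_n^*(v_{n+1})+\ell\gamma^{3/2}|w_{n+1}|$. The gradient of $\Psi_n^*$ is $1$-Lipschitz, and Lemma \ref{lem:lip} gives $|w_{n+1}|\le|w_n|+\gamma|f_n|+\ell\gamma^{3/2}$. Together these yield
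\begin{equation}\label{eq:onestep}
\Phi_{n+1}\le\Phi_n+\Theta_{n+1},\qquad\Theta_{n+1}=-\gamma\ip{f_n}{w_n}+\gamma^2|f_n|^2+\ell\gamma^{3/2}|w_n|+2\ell^2\gamma^3 .
\end{equation}
The size of $g_n$ does not appear in $\Theta_{n+1}$. This is why the next two estimates are uniform in time.

\begin{lemma}[Local stability]\label{lem:loc}
Let $0<\kappa<\kappa_1$. There are $r\in(0,r_0]$ and $C$ such that, for $n\ge m$ and $0<x\le r$, on the event $\{|w_m|\le r\}$,
\begin{align}
\PP_m\Big(\max_{m\le k\le n}|w_k|>x\Big)&\le x^{-2}\{|w_m|^2+C\gamma^2(n-m)\},\label{eq:loc1}\\
\PP_m\Big(|w_n|>x,\ \max_{m\le k\le n}|w_k|\le r\Big)&\le x^{-2}\{e^{-2\kappa\gamma(n-m)}|w_m|^2+C\gamma\}.\label{eq:loc2}
\end{align}
\end{lemma}

\begin{proof}
Take $\kappa'\in(\kappa,\kappa_1)$, and choose $r$ so that $\ip{G(w)}w\ge\kappa'|w|^2$ for $|w|\le r$. Note that $\ell\gamma^{3/2}|w|\le(\kappa'-\kappa)\gamma|w|^2+C\gamma^2$. By \eqref{eq:Phi} and \eqref{eq:onestep},
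\[
\E_k\Phi_{k+1}\le(1-2\kappa\gamma)\Phi_k+C\gamma^2\quad\text{on }\{|w_k|\le r\}.
\]
For \eqref{eq:loc1}, stop at the first $k\ge m$ with $|w_k|>x$, where $\Phi_k>x^2/2$, and use Markov's inequality. For \eqref{eq:loc2}, multiply the display by the indicator of $\max_{m\le i\le k}|w_i|\le r$ and iterate.
\end{proof}

\begin{lemma}[Global stability]\label{lem:glob}
Assume (G) and let $0<\delta\le r_0$. For all $n\ge m$,
\[
\PP(|w_m|\le\delta,\ |w_n|>2\delta)\le C_\delta\gamma^{q-1}.
\]
\end{lemma}

\begin{proof}
By (G) and induction, $\E|v_k|^{2q}<\infty$ for each $k$, so the expectations below are finite. Also,
\begin{equation}\label{eq:Theta}
\E_k\Theta_{k+1}\le-\tfrac\alpha2\gamma|w_k|^2+C\gamma^2,\qquad\E_k|\Theta_{k+1}|^q\le C\gamma^q(1+|w_k|^{2q}).
\end{equation}
For $x\ge0$ and $y\in\R$ we have $|x+y|^q\le x^q+qx^{q-1}y+2|y|^q$. Apply this to \eqref{eq:onestep}. If $|w_k|>r_0$, then $\E_k\Theta_{k+1}\le-\alpha\gamma|w_k|^2/4$ and $\Phi_k\geq|w_k|^2/2$. If $|w_k|\le r_0$, then $\Phi_k\le r_0^2/2$. Since $q>1$, in both cases we obtain, for some $\alpha'>0$,
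\begin{equation}\label{eq:Phiq}
\E_k\Phi_{k+1}^q\le\Phi_k^q-\alpha'\gamma|w_k|^{2q}+C\gamma .
\end{equation}

For $j\ge0$, let $\nu_j$ be the first $k\in[m,n]$ with $\gamma(n-k)\le2^j$ and $|w_k|\le\delta$. Put $\nu_j=n$ if there is no such $k$. This is a stopping time, and $\Phi_{\nu_j}\le\delta^2/2$ on $\{\nu_j<n\}$. Summing \eqref{eq:Phiq} gives $\E\sum_{k=\nu_j}^{n-1}\gamma|w_k|^{2q}\le C2^j$. Let $\mathcal M$ be a martingale with increments $\Theta_{k+1}-\E_k\Theta_{k+1}$. Burkholder's inequality, together with $q\le2$ and \eqref{eq:Theta}, gives
\begin{equation}\label{eq:burk}
\E\max_{\nu_j\le k\le n}|\mathcal M_n-\mathcal M_k|^q\le C\gamma^{q-1}2^j .
\end{equation}

On the event in the lemma, let $k$ be the last index in $[m,n)$ with $|w_k|\le\delta$. Then $\Phi_n-\Phi_k\ge3\delta^2/2$, and $\E_i\Theta_{i+1}\le-\alpha\delta^2\gamma/4$ for $k<i<n$. By \eqref{eq:onestep}, $\mathcal M_n-\mathcal M_k\ge c_\delta\{1+\gamma(n-k)\}$ for some $c_\delta>0$. Let $j\geq0$ be the least integer with $\gamma(n-k)\le2^j$. Then $\nu_j\le k$ and $\mathcal M_n-\mathcal M_k\ge c_\delta2^{j-1}$. By \eqref{eq:burk}, the event has probability at most $C_\delta\gamma^{q-1}\sum_{j\ge0}2^{j(1-q)}$.
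\end{proof}

\subsection{A pathwise estimate}

For a nonempty closed convex set $K$ and a c\`adl\`ag path $\omega$, consider the equation
\begin{equation}\label{eq:U}
U(s)=U(s_0)-\int_{s_0}^sHD_K(U(u))\,du+\omega(s)-\omega(s_0).
\end{equation}
Let $U$ and $U'$ solve it with the same $\omega$. Their difference is absolutely continuous, and the derivative of $\frac12\ip{U-U'}{H^{-1}(U-U')}$ is $-\ip{U-U'}{D_K(U)-D_K(U')}$. This is nonpositive because $D_K$ is monotone. With $\chi=(\|H\|/\kappa_1)^{1/2}$, it follows that
\begin{equation}\label{eq:nonexp}
|U(s)-U'(s)|\le\chi|U(s_0)-U'(s_0)|,\qquad s\ge s_0 .
\end{equation}

Fix $\bar a$ in the relative interior of $\Cc$, and put $\Cc_0=\Cc-\bar a$. Let $\BB$ be the closed unit ball of $\Nc$. Then $\rho\BB\subset\Cc_0\subset2\ell\BB$ for some $\rho>0$. For $K=\bar h\Cc_0$ with $\bar h>0$, say that $u\in\R^d$ has \emph{depth at least} $x\geq0$ if $(I-\Pi)u+x\BB\subset K$. In that case $D_K(u)=\Pi u$.

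The next lemma shows that noise which points towards the center of $K$ carries the solution deep into $K$. Its constant depends neither on $\bar h$ nor on the length of the time interval.

\begin{lemma}\label{lem:depth}
There is $\eta>0$, depending only on $H$ and $\Cc_0$, with the following property. Let $U$ solve \eqref{eq:U} on $[-L,0]$ with $K=\bar h\Cc_0$. Put $z=-\proj_K(U(-L))/\bar h$ and let $0<x\le\bar h/2$. If
\[
|D_K(U(-L))|\le\eta x,\qquad\sup_{0\le u\le1}|\omega(-L+uL)-\omega(-L)-uxz|\le\eta x,
\]
then $U(0)$ has depth at least $\rho x/2$.
\end{lemma}

\begin{proof}
Put $\theta=(1+\chi^2)\eta/\rho$. Choose $\eta$ so small that $\theta\le1$ and $\chi(\eta+2\ell\theta)\le\rho/2$. Let $y=-\bar hz\in K$. Let $U'$ start from $U'(-L)=y+\theta xz$ and solve the linear equation obtained from \eqref{eq:U} by replacing $D_K$ with $\Pi$.

Since $y,z\in\Nc$, the function $\Lambda(s)=\int_{-L}^s\Pi U'(u)\,du$ satisfies
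\[
\dot\Lambda=-\Pi H\Pi\Lambda+\Pi\{\omega(s)-\omega(-L)\},\qquad \Lambda(-L)=0.
\]
The forcing term has norm at most $\eta x$, so $|\Lambda|\le\eta x/\kappa_1$. Hence $U'(-L+uL)$ is within $(1+\chi^2)\eta x=\rho\theta x$ of the point
\[
y+(\theta+u)xz=\{1-(\theta+u)x/\bar h\}\,y .
\]
The convex set $K$ contains $y$ and $\bar h\rho\BB$, so this point has depth at least $\rho(\theta+u)x$. Thus $U'(-L+uL)$ has depth at least $\rho ux$ for all $u\in[0,1]$. In particular $D_K(U')=\Pi U'$, and $U'$ solves \eqref{eq:U}. By \eqref{eq:nonexp},
\[
|U(0)-U'(0)|\le\chi(\eta+2\ell\theta)x\le\rho x/2.
\]
Since $U'(0)$ has depth at least $\rho x$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}\label{sec:pforacle}

\step{Step 1. Tightness.} We show that there is a constant $C$ such that
\begin{equation}\label{eq:tight}
\limsup_{\gamma\to0}\PP(|\Delta_\gamma(t_\gamma-L)|>R)\le C/R^2\quad\text{for all }L\ge0,\ R>0.
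\end{equation}
Fix $\kappa<\kappa_1$ with $2\kappa\liminf t_\gamma/\log(1/\gamma)>1$. Let $r$ be as in Lemma \ref{lem:loc}, and let $0<\delta\le r/2$. Choose $T\ge T_0$ with $|w(T)|<\delta$. By Lemma \ref{lem:sub}, $\PP(|w_\gamma(T)|\le\delta)\to1$.

If $\gamma t_\gamma\to0$, put $s_\gamma=T$. Otherwise put $s_\gamma=\max(T,t_\gamma-\gamma^{-1/2})$ and use Lemma \ref{lem:glob}. In both cases
\[
\PP(|w_\gamma(s_\gamma)|\le2\delta)\to1,\qquad\gamma(t_\gamma-s_\gamma)\to0,\qquad e^{-2\kappa(t_\gamma-s_\gamma)}=o(\gamma).
\]
Between times $s_\gamma$ and $t_\gamma-L$, apply \eqref{eq:loc1} with $x=r$ and \eqref{eq:loc2} with $x=R\eps$. The left side of \eqref{eq:tight} is then at most $4\delta^2/r^2+C/R^2$. Letting $\delta\to0$ proves \eqref{eq:tight}. The remaining steps use no property of $t_\gamma$ other than \eqref{eq:tight} and $t_\gamma\to\infty$.

\step{Step 2. The local equation.} Put
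\[
\bar h=h(t_\gamma),\qquad K=\bar h(\Cc-\bar a),\qquad U(s)=v_\gamma(t_\gamma+s)/\eps-\bar h\bar a.
\]
Fix $L$. The estimates in this step are uniform over $|s|\le L$. Since $\Delta_\gamma(t_\gamma-L)=O_P(1)$, \eqref{eq:loc1} with $x=R\eps$ gives $\Delta_\gamma(t_\gamma+s)=O_P(1)$. Since $h'\to0$, we have $h_\gamma(t_\gamma+s)-\bar h\to0$. By \eqref{eq:moreau}, with probability tending to one,
\begin{equation}\label{eq:DeltaU}
\Delta_\gamma(t_\gamma+s)=D_{h_\gamma(t_\gamma+s)\Cc}(U(s)+\bar h\bar a)=D_K(U(s))+o(1).
\end{equation}
Define $\omega(s)=U(s)-U(0)+\int_0^sHD_K(U(u))\,du$, so that $U$ solves \eqref{eq:U} exactly. We have $\eps^{-1}G(\eps\Delta_\gamma)=H\Delta_\gamma+o_P(1)$. Hence \eqref{eq:sum} and Lemma \ref{lem:mart} give
\begin{equation}\label{eq:omega}
\omega=M_\gamma(t_\gamma+\cdot)-M_\gamma(t_\gamma)+o_P(1)\weakto B,\qquad U(s)-U(0)=O_P(1).
\end{equation}

\step{Step 3. For every $x$, $U(0)$ has depth at least $x$ with probability tending to one.} Let $\eta$ be as in Lemma \ref{lem:depth}, and let $\mathcal Z\subset-\Cc_0$ be a finite $\eta/4$-net of $-\Cc_0$. For $z\in\mathcal Z$ and $k\geq1$, let $\mathcal A_k(z)$ be the set of paths $\omega$ with
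\[
\sup_{0\le u\le1}|\omega(-4^k+u4^k)-\omega(-4^k)-u2^kz|<2^k\eta/2 .
\]
By scaling, $\PP\{B\in\mathcal A_k(z)\}$ does not depend on $k$. It is positive, because $B$ is a nondegenerate Brownian motion in $\range\Sigma^*$, and this space contains $z$ by (N). So the event that $B\in\mathcal A_k(z)$ for infinitely many $k$ has positive probability. This event is invariant under $B\mapsto B(4\,\cdot)/2$. That map is ergodic, being a time shift of the mixing stationary process $u\mapsto e^{-u/2}B(-e^u)$. The event therefore has probability one.

Fix $k_1$ and $\delta>0$. Choose $k_2$ so that, with probability greater than $1-\delta$, every $z\in\mathcal Z$ has some $k\in[k_1,k_2]$ with $B\in\mathcal A_k(z)$. We combine three observations.
\begin{itemize}
\item The set of paths just described is open in the uniform topology, and $B$ is continuous. By \eqref{eq:omega}, $\omega$ lies in this set with probability at least $1-\delta$ for small $\gamma$.
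\item By \eqref{eq:tight} and \eqref{eq:DeltaU}, $|D_K(U(-4^k))|\le\eta2^k$ for all $k\in[k_1,k_2]$, outside an event of probability at most $C\eta^{-2}4^{-k_1}+o(1)$.
\item By \eqref{eq:omega}, the points $z_k=-\proj_K(U(-4^k))/\bar h\in-\Cc_0$, $k\in[k_1,k_2]$, differ from each other by $O_P(1/\bar h)$. Since $\bar h\to\infty$, with probability tending to one they all lie within $\eta/2$ of a single $z\in\mathcal Z$.
\end{itemize}
When all three events occur, choose $k$ with $\omega\in\mathcal A_k(z)$. Lemma \ref{lem:depth} applies with $L=4^k$ and $x=2^k$. So $U(0)$ has depth at least $\rho2^{k_1-1}$ with probability at least $1-\delta-C\eta^{-2}4^{-k_1}-o(1)$. Let $\delta\to0$ and $k_1\to\infty$.

\step{Step 4. Conclusion.} By Step 3 and \eqref{eq:omega}, with probability tending to one, $U(s)$ has depth at least $1$ for all $|s|\le L$. Write $h_s=h_\gamma(t_\gamma+s)=\bar h+o(1)$. On this event, for small $\gamma$,
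\[
(I-\Pi)\{U(s)+(\bar h-h_s)\bar a\}\in h_s\Cc_0,
\]
as one sees by comparing support functions. The first equality in \eqref{eq:DeltaU} then gives $w_\gamma(t_\gamma+s)\in\Nc^\perp$. The support function of $\Cc$ has subdifferential $\Cc$ at every point of $\Nc^\perp$. This proves \eqref{eq:or2}.

On the same event $D_K(U)=\Pi U$. Applying $\Pi$ to \eqref{eq:U} and solving, we get
\[
\Delta_\gamma(t_\gamma+s)=e^{-\Pi H\Pi(s+L)}\Pi\Delta_\gamma(t_\gamma-L)+\int_{-L}^se^{-\Pi H\Pi(s-u)}\,\Pi\,d\omega(u)+o_P(1).
\]
After integration by parts, the integral is a continuous function of $\omega$ in the uniform norm. It therefore converges in law to the same integral against $B$. Now restrict $s$ to a fixed compact interval and let $L\to\infty$. The first term is negligible by \eqref{eq:tight}, and the integral against $B$ converges to $O_\Pi$. This proves \eqref{eq:or1}.\qed

\subsection{Proof of Theorem \ref{th:cut}}\label{sec:pfcut}

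\step{Step 1. The mean trajectory.} We have $\dot w=-Hw+o(|w|)$. So the derivative of $w/|w|$ tends to $\kappa_\infty u_\infty-Hu_\infty$. This limit is zero because $w/|w|$ is bounded, and thus $Hu_\infty=\kappa_\infty u_\infty$. Also $(\log|w|)'\to-\kappa_\infty$. Therefore
\begin{equation}\label{eq:mean}
\tau_\gamma\sim\frac{\log(1/\gamma)}{2\kappa_\infty},\qquad\frac{w(\tau_\gamma+s)}\eps\to e^{-\kappa_\infty s}u_\infty .
\end{equation}
Choose $\vartheta\in(0,1)$ and $T\ge T_0$ so that the following hold for all $t\ge T-1$. First, $(\log|w|)'(t)\le-\kappa_1/2$. Second, on the ball with center $w(t)$ and radius $2\vartheta|w(t)|$, we have $\Pc=\ip{a_\infty}\cdot$ and $\|\nabla G-H\|\le\kappa_1/2$.

\step{Step 2. The iterates stay in one linear piece of $\Pc$.} Let $m=\lfloor T/\gamma\rfloor$, and put
\[
R_n=\frac{v_n-g_na_\infty-w(n\gamma)}\eps,\qquad\nu=\min\{n\ge m:\eps|R_n|>\vartheta|w(n\gamma)|\}.
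\]
By Lemma \ref{lem:sub}, $R_m=O_P(1)$. For $m\le n<\nu$, the point $v_n-g_na_\infty$ satisfies the optimality condition that defines $w_n$. So it equals $w_n$, the penalty is differentiable there, and $R_n=W_\gamma(n\gamma)$. For these $n$,
\begin{equation}\label{eq:R}
R_{n+1}=(I-\gamma H_n)R_n-\eps\xi_{n+1}+\gamma d_n .
\end{equation}
Here $H_n$ is the average of $\nabla G$ over the segment from $w(n\gamma)$ to $w_n$. The vector $d_n$ is deterministic, with $|d_n|\le C\{\eps+\sup_{t\ge n\gamma}h'(t)\}$.

Let $\bar R_n=R_n1\{n\le\nu\}$. Since $\|I-\gamma H_n\|\le1-\gamma\kappa_1/2$, we have
\[
\E_m|\bar R_{n+1}|^2\le(1-\gamma\kappa_1/2)\,\E_m|\bar R_n|^2+C\gamma.
\]
So $\E_m|\bar R_n|^2\le|R_m|^2+C$ for all $n\ge m$. Summing \eqref{eq:R} over one unit of time and using Doob's inequality gives
\begin{equation}\label{eq:block}
\E_m\max\{|\bar R_n|^2:n\ge m,\ t-1\le n\gamma\le t\}\le C(1+|R_m|^2)\quad\text{for all }t\ge m\gamma.
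\end{equation}
On $[t-i-1,t-i]\cap[m\gamma,\infty)$ we have $|w(\cdot)|\ge e^{\kappa_1i/2}|w(t)|$. Apply Markov's inequality on each of these intervals and sum over $i\ge0$. For $T\le t\le\tau_\gamma$, this gives
\begin{equation}\label{eq:exit}
\PP_m(\gamma\nu\le t)\le C(1+|R_m|^2)\frac\gamma{|w(t)|^2}\le C(1+|R_m|^2)\,e^{-\kappa_1(\tau_\gamma-t)}.
\end{equation}

\step{Step 3. Proof of (a).} By \eqref{eq:exit}, $\PP(\gamma\nu\le t_\gamma+L)\to0$ for every $L$. This proves the claim about differentiability. By \eqref{eq:block}, $W_\gamma(t_\gamma+\cdot)$ is $O_P(1)$ uniformly on $[-L,L]$, and
\[
\lim_{x\to\infty}\ \sup_{L>0}\ \limsup_{\gamma\to0}\PP(|W_\gamma(t_\gamma-L)|>x)=0.
\]
On this window, $w_n\to0$, $H_n\to H$ and $d_n\to0$ uniformly, in probability. By \eqref{eq:R} and Lemma \ref{lem:mart}, $W_\gamma(t_\gamma+\cdot)$ solves $dW_\gamma=-HW_\gamma\,ds+d\omega$ for paths $\omega\weakto B$. The last paragraph of Section \ref{sec:pforacle}, with $\Pi$ replaced by $I$, now gives $W_\gamma(t_\gamma+\cdot)\weakto O_I$.

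For $t\ge T$ we have $S(t,x)=x-h(t)a_\infty$. So the limit process satisfies
\[
dW=-\{\nabla G(w(t))W+h'(t)a_\infty\}\,dt+dM .
\]
It is bounded in $L^2$ by It\^o's formula. The same argument gives $W(t+\cdot)\weakto O_I$ as $t\to\infty$.

\step{Step 4. Proof of (b).} By stationarity and the Borel--Cantelli lemma, $O_I(s)=o(|s|)$ almost surely as $s\to-\infty$. Hence $e^{-\kappa_\infty s}u_\infty+O_I(s)$ lies in $\Qc$ for all sufficiently negative $s$, and it solves \eqref{eq:profile} there. The drift is Lipschitz, so this path has a unique continuation $U^*$, which is adapted to the increments of $B$.

Write $o_L(1)$ for a quantity that tends to zero when first $\gamma\to0$ and then $L\to\infty$. By (a) and a diagonal argument, the Prokhorov distance between the laws of $W_\gamma(\tau_\gamma-L)$ and $O_I(0)$ is $o_L(1)$. Put $U(s)=v_\gamma(\tau_\gamma+s)/\eps-h(\tau_\gamma)a_\infty$. By \eqref{eq:exit}, $U(-L)=\Delta_\gamma(\tau_\gamma-L)+o(1)$ outside an event of probability $o_L(1)$. Together with \eqref{eq:mean}, this shows that
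\begin{equation}\label{eq:entr}
\text{the laws of $U(-L)$ and $\Delta_\gamma(\tau_\gamma-L)$ are within $o_L(1)$ of the law of $U^*(-L)$.}
\end{equation}

Use \eqref{eq:entr} with a large $L$, and then \eqref{eq:loc1}. It follows that $\Delta_\gamma(\tau_\gamma+s)=O_P(1)$ for each fixed $s$. This is all that Step 2 of Section \ref{sec:pforacle} requires, and that step is valid with $a_\infty$ in place of $\bar a$. So $U$ solves \eqref{eq:U} with $K=h(\tau_\gamma)(\Cc-a_\infty)$, and \eqref{eq:DeltaU} and \eqref{eq:omega} hold. By \eqref{eq:omega} and \eqref{eq:entr}, $U$ is tight on compact intervals, with continuous limits.

The polytope $\Cc-a_\infty$ generates the polar cone $\Qc^\circ$. On any fixed ball, $K$ agrees with $\Qc^\circ$ for small $\gamma$. There $D_K=D_{\Qc^\circ}=\proj_\Qc$, by Moreau's decomposition. Thus every subsequential limit of $U$ solves \eqref{eq:profile}. By Lemma \ref{lem:mart}, its value at $-L$ is independent of the later noise. Couple this value with $U^*(-L)$ according to \eqref{eq:entr}, and use the same noise afterwards. By \eqref{eq:nonexp}, the two paths stay within $o_L(1)$ of each other with probability $1-o_L(1)$. Hence $U\weakto U^*$, and (b) follows from \eqref{eq:DeltaU}.

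\step{Step 5. Proof of (c).} Along any subsequence with $t_\gamma\ge\kappa_1^{-1}\log(1/\gamma)$, Theorem \ref{th:oracle} applies. We may therefore assume that $\gamma t_\gamma\to0$. By (b), $w_\gamma(\tau_\gamma)=O_P(\eps)$. Apply Lemma \ref{lem:loc} between times $\tau_\gamma$ and $t_\gamma-L$. Since $t_\gamma-\tau_\gamma\to\infty$, this gives \eqref{eq:tight}. Steps 2--4 of Section \ref{sec:pforacle} then give \eqref{eq:or1} and \eqref{eq:or2}. Finally, $\Delta_\gamma-W_\gamma=w(\cdot)/\eps$ tends to zero uniformly on the window.\qed

\section{Proofs for Section \ref{sec:app}}\label{sec:pfapp}

\begin{proof}[Proof of Corollary \ref{cor:lr}]
We may assume $q\le2$. We have $\nabla f=XX^\top(w-w^*)-X\zeta$, so $G(w)=H(w-w^*)$ and $\Sigma^*=\sigma^2H$. Conditions (L), (H), (N) and (G) follow. The covariance of $O_\Pi(0)$ is
\[
\sigma^2\int_0^\infty e^{-u\Pi H\Pi}\,\Pi H\Pi\,e^{-u\Pi H\Pi}\,du=\frac{\sigma^2}2\Pi.
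\]
Theorem \ref{th:oracle} applies to $t_\gamma=n_\gamma\gamma$ for every choice of $n_\gamma$ in the stated range. This is the claimed uniformity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pca}]
Let $\Xi=\E[XX^\top]$. Then $G(w)=-\Xi w+(w^\top\Xi w)w$, and (L) holds because $\E|X|^4<\infty$. The mean trajectory is $e^{\Xi t}v_0/|e^{\Xi t}v_0|$, which converges to $w^*$. The matrix $H=\lambda_1I-\Xi+2\lambda_1w^*w^{*\top}$ is symmetric, with $\kappa_1=\lambda_1-\lambda_2$. So (H) holds.

We have $\Sigma^*w^*=0$. For $y\ne0$ orthogonal to $w^*$, we have $y^\top\Sigma^*y=\E[(y^\top X)^2(X^\top w^*)^2]>0$, because $X$ has a density. Hence $\range\Sigma^*=\{w^*\}^\perp$. The space $\Nc$ consists of the vectors that vanish on the support of $w^*$, so (N) holds. Apply Theorem \ref{th:oracle}.
\end{proof}

\end{document}
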